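# Decision Aggregation under Quantal Response: The Sharp Threshold for Majority Voting and the Optimal Rule Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker combines the binary decisions of $n$ experts who hold conditionally i.i.d. signals and respond quantally with rationality level $\lambda$. Huang, Xia and Kong (2026) proved that majority voting minimizes worst-case regret when $\lambda$ is below an implicitly defined bound $g(n)$. We show that the true transition is asymptotically sharp and occurs at $c^*/\sqrt n$, where $3.8<c^*<4$, whereas $g(n)\le 3.2/\sqrt n$ for large $n$. When $\lambda\sqrt n\to\infty$, we determine the minimax regret to second order, with exact constants, and attain it with explicit randomized rules. We also prove that bounded rationality helps in the worst case. For every $n\ge2$, majority voting at $\lambda=2/\sqrt n$ has smaller worst-case regret than any rule applied to perfectly rational experts. Finally, we identify the asymptotically best rationality level.

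## 1 Introduction

A shipment is waiting at the dock, and a thousand inspectors vote on whether to reject it. Should you follow the majority?

Suppose the shipment is defective with probability $0.6$. Each inspector independently notices an existing defect with probability $0.4$, and there are no false alarms. An inspector who notices nothing has posterior $9/19$, so a perfectly rational one votes to accept. The majority then accepts almost every shipment, although a single vote to reject proves that there is a defect. Now let the inspectors follow the quantal response model (McKelvey and Palfrey, 1995) with $\lambda=1$. About 64% of them reject a defective shipment and about 47% reject a sound one, so the majority is usually right.

In practice you do not know these numbers, and you need a rule with small regret under every signal structure. Huang, Xia and Kong (2026), abbreviated HXK below, proved that majority voting is the best such rule when $\lambda\le g(n)$. Their computations for small groups suggest that this bound is not tight, that majority voting eventually fails, and that worst-case regret is lowest at an intermediate $\lambda$. Where does majority voting fail? What should replace it? And which rationality level is best?

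### 1.1 Summary of Results

We answer these questions in Section 3.

- **Sharp Threshold.** For large groups, majority voting is optimal below $(c^*-o(1))/\sqrt n$ and suboptimal everywhere above $(c^*+o(1))/\sqrt n$. This enlarges the range of HXK and supplies a matching converse.
- **Optimal Robust Aggregator.** For fixed finite $\lambda>0$, the minimax regret is $1-\Theta((\ln n/n)^{1/4})$. We find the constant and attain it with a rule built from Dawson's integral. For perfectly rational experts the regret is $1-(\frac12+o(1))\sqrt{\ln n/n}$. The regimes in between are also covered.
- **Bounded Rationality Advantage.** HXK exhibit an advantage under one signal structure. We prove an advantage in worst-case regret for every $n\ge2$, and show that the best rationality level is asymptotic to $c^\circ/\sqrt n$ for a constant $c^\circ<c^*$.

### 1.2 Related Work

**Information Aggregation and Robustness.** The regret approach to aggregation is due to Arieli, Babichenko and Smorodinsky (2018). For binary recommendations with known marginals and adversarial correlation, Arieli et al. (2025) show that a random dictator is optimal in large groups. Pan, Chen and Kong (2023) treat two rational experts, against a benchmark that sees their signals.

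**Bounded Rationality and Voting.** HXK is the closest work. We take from it the model, the idea of reducing to a few signals, and the pairing of a structure with its mirror image. Lemma A.1 is a version of their dimension reduction, and Lemma A.2(i) is their pairwise argument. They require the pairwise test to succeed at every structure. We need it only at the worst structure for majority voting, and our main task is to locate that structure. A related benefit of base rate neglect appears in Kong, Wang and Wang (2024).

**Gaussian Limits.** Passing to a Gaussian experiment is an established method for minimax regret problems (Hirano and Porter, 2009). Che, Li and Luo (2026) use it for belief formation with a known prior, where Nature chooses signal precision of order $n^{-1/2}$. Here Nature also chooses the prior, and quantal response constrains the prior and the vote distributions jointly.

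## 2 Model Setup

The state is $\omega\in\{0,1\}$, with prior $\mu=\Pr[\omega=1]$. The signals $S_1,\dots,S_n$ are i.i.d. given $\omega$. Expert $i$ forms $W_i=2\Pr[\omega=1\mid S_i]-1$ and independently reports $X_i\in\{0,1\}$ with

$$\mathbb E[2X_i-1\mid S_i]=T(W_i),\qquad T(v)=\tanh(\lambda v).$$

We allow $\lambda\in(0,\infty]$, with $T=\operatorname{sgn}$ at $\lambda=\infty$, and write $\tau=T(1)$.

A *report structure* is described by a triple $\theta=(\mu,m_0,m_1)$, where $m_w=\mathbb E[2X_i-1\mid\omega=w]$. Let $\hat\Theta_\lambda$ be the closure of the set of triples arising with $0<\mu<1$. Taking the closure changes no worst-case regret. As in the proof of HXK's theorem, the worst case ranges over all priors. The *mirror image* of $\theta$ is $(1-\mu,-m_1,-m_0)$, and it also lies in $\hat\Theta_\lambda$.

### 2.1 Decision Aggregation

The decision maker knows $n$ and $\lambda$ and sees $X=\sum_iX_i$. An aggregator $f$ guesses $1$ with probability $f(X)$. A correct guess earns $1$ and a wrong guess earns $-1$. Let $P_m$ be the binomial law with parameters $n$ and $(1+m)/2$, and put $\Delta_j=\mu P_{m_1}(j)-(1-\mu)P_{m_0}(j)$. The utility of $f$, and its regret against the omniscient aggregator that knows $\theta$, are

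$$U(f,\theta)=\sum_j(2f(j)-1)\Delta_j,\qquad R(f,\theta)=\sum_j|\Delta_j|-U(f,\theta).$$

Let $f^{maj}$ be majority voting with fair tie-breaking, and set

$$V_n(\lambda)=\min_f\max_{\theta\in\hat\Theta_\lambda}R(f,\theta),\qquad M_n(\lambda)=\max_{\theta\in\hat\Theta_\lambda}R(f^{maj},\theta).$$

Majority voting is *optimal* if $M_n(\lambda)=V_n(\lambda)$.

## 3 Theoretical Results

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\gamma=\max_{x\ge0}x\Phi(-x)=0.1699\ldots$. Dawson's integral $\operatorname{Daw}(s)=e^{-s^2}\int_0^se^{z^2}dz$ has its maximum at $s_0=0.924\ldots$. Define

$$\rho(\lambda)=\min_{0\le v<1}\frac{(1+v)\tanh\lambda}{(1-v)(\tanh\lambda+\tanh\lambda v)},\qquad \rho(\infty)=\frac12 .$$

**Theorem 3.1 (Main Theorem).** *There are constants $0<c^\circ<c^*$, specified in Lemma A.5, with $3.8<c^*<4$ and the following properties.*

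1. ***Sharp Threshold.***

   *(a) For every $\eta>0$ and all sufficiently large $n$, majority voting is optimal for every $\lambda\le(c^*-\eta)/\sqrt n$ and for no $\lambda\ge(c^*+\eta)/\sqrt n$. In comparison, $g(n)\le3.2/\sqrt n$ for large $n$.*

   *(b) There is an absolute constant $C$ such that, for every $n\ge3$, majority voting is optimal for no $\lambda\in[C/\sqrt n,\infty]$.*

2. ***Optimal Robust Aggregator.*** *Let $n\to\infty$, with $\lambda=\lambda_n$ satisfying $\lambda\sqrt n\to\infty$. Then*

   $$1-V_n(\lambda)\sim\begin{cases}s_0\,\rho(\lambda)\left(\dfrac{2\ln(n\lambda^2)}{n\lambda^2}\right)^{1/4}&\text{if }\lambda\sqrt{\ln n/n}\to0,\\[3mm] \dfrac1{\sup Y_\ell}\sqrt{\dfrac{\ln n}{n}}&\text{if }2\lambda\sqrt{\ln n/n}\to\ell\in(0,\infty].\end{cases}$$

   *Here $Y_\ell$ solves $Y'+2\ell^{-1}\operatorname{artanh}(\sin s)\,Y=2/(1+\sin s)$ on $[0,\pi/2)$ with $Y(0)=0$, and $\sup Y_\infty=2$.*

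   *The aggregator (10) attains these asymptotics, up to a factor arbitrarily close to $1$ when $\ell=\infty$. Majority voting has $1-M_n(\lambda)\le o(1-V_n(\lambda))$. For fixed $\lambda$, $M_n(\lambda)\to2/(1+\rho(\lambda))$.*

3. ***Bounded Rationality Advantage.***

   *(a) For every $n\ge2$,*
   $$M_n(2/\sqrt n)<\tfrac13\le\tfrac23(1-2^{1-n})\le V_n(\infty).$$

   *(b) As $n\to\infty$, $\inf_\lambda V_n(\lambda)\to2\gamma/c^\circ<0.102$. Moreover, $V_n(\lambda_n)\to2\gamma/c^\circ$ if and only if $\lambda_n\sqrt n\to c^\circ$.*

We have $\rho(\lambda)=1$ exactly when $\lambda\le2\tanh\lambda$, that is, when $\lambda\le1.915\ldots$. For any fixed $\lambda$ above this second threshold, majority voting is suboptimal by an amount that does not vanish as the group grows. Since $c^\circ<c^*$, majority voting is exactly optimal at the asymptotically best rationality level.

**Proof Sketch of Theorem 3.1.** Appendix A proceeds in four steps.

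1. **Dimension Reduction.** Two inequalities bound the prior in terms of $m_0$ and $m_1$. A single sign, evaluated at the worst structures, then tests whether majority voting is optimal.
2. **Locating the Worst Structure.** At $\lambda=c/\sqrt n$ the problem has a Gaussian limit with two competing kinds of worst case. One always passes the test. The other is unique and moves monotonically with $c$, so its sign changes exactly once.
3. **Beyond the Threshold.** When $\lambda\sqrt n\to\infty$, the hard structures are those whose states the omniscient aggregator can only just distinguish. They impose a differential inequality on every aggregator. Solving it with equality gives the optimal rule.
4. **Comparing Rationality Levels.** A direct estimate proves Part 3(a). The two asymptotic analyses together give Part 3(b).

**Numerical Study.** Interpolating Table 1 gives $c^*\approx3.85$, $c^\circ\approx3.75$ and $2\gamma/c^\circ\approx0.091$. The proofs use the four rows of that table, which can be checked with a calculator. They do not use these interpolated values.

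## 4 Discussion and Future Work

For large groups, the minimax regret tends to $1$ both when $\lambda\sqrt n\to0$ and when $\lambda\sqrt n\to\infty$, and it falls to about $0.09$ in between. If $1/\lambda$ is read as a sampling temperature, as in HXK, the model recommends a temperature proportional to $\sqrt n$. We have not tested this on language models.

The omniscient benchmark sees the same reports as the decision maker, so it changes with $\lambda$. Part 3 therefore compares regrets, and complements HXK's comparison of utilities. The threshold in Part 1(a) is sharp asymptotically. It remains open whether, for each fixed $n$, the rationality levels at which majority voting is optimal form an interval. We also do not determine the optimal rule at $\lambda=c/\sqrt n$ for finite $c>c^*$.

## A Proofs for Theoretical Results

### A.1 Dimension Reduction

For $|m|\le\tau$, put

$$v(m)=\frac{\operatorname{artanh}m}{\lambda},\qquad H(m)=\frac{1+v(m)}{1-v(m)}(\tau-m),$$

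with $H(\tau)=2\lambda(1-\tau^2)$ by continuity. For $\lambda=\infty$, put $v\equiv0$ and $H(m)=1-m$. In both cases $1/\rho=\max_{m\le0}H(m)/\tau\in[1,2]$.

**Lemma A.1 (Feasible Triples).** *The function $H$ is concave. Every triple in $\hat\Theta_\lambda$ satisfies $-\tau\le m_0\le m_1\le\tau$ and*

$$\mu(\tau-m_1)\le(1-\mu)H(m_0),\qquad(1-\mu)(\tau+m_0)\le\mu H(-m_1).\tag{1}$$

*Conversely, if $-\tau\le m_0\le m_1<\tau$, the triple with $\mu/(1-\mu)=H(m_0)/(\tau-m_1)$ lies in $\hat\Theta_\lambda$. We call it extremal.*

*Proof.* Write $W=W_1$. Every law of $W$ on $[-1,1]$ can occur, with $\Pr[\omega=1\mid W]=(1+W)/2$. Hence $2\mu(1-\mu)(m_1-m_0)=\operatorname{Cov}(W,T(W))\ge0$.

Let $\lambda<\infty$. Since $\sinh2\lambda>2\lambda$, we have $2H(0)>H(-\tau)+H(\tau)$. Suppose $H''$ vanishes at an interior point, and let $l$ be the tangent line there. Then

$$\cosh(\lambda v)\,[(1+v)(\tau-T(v))-(1-v)\,l(T(v))]$$

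has a triple zero in $(-1,1)$ and another zero at $1$. This function has the form $(a+bv)e^{\lambda v}+(a'+b'v)e^{-\lambda v}$, so by Rolle's theorem it vanishes identically. That would make $H$ affine, a contradiction. Thus $H''$ has constant sign, and the midpoint inequality makes it negative.

Jensen's inequality now gives

$$\mu(\tau-m_1)=\mathbb E\big[\tfrac{1+W}2(\tau-T(W))\big]=(1-\mu)\,\mathbb E[H(T(W))\mid\omega=0]\le(1-\mu)H(m_0).$$

For $\lambda=\infty$, the same inequality follows from the identity

$$\mu(1-m_1)-(1-\mu)(1-m_0)=\mathbb E[W(1-T(W))],\tag{2}$$

which holds for every $\lambda$. The second inequality in (1) is the mirror image of the first.

For the converse we may assume $m_0>-\tau$, by closure. Use a signal that always occurs in state $0$ and has probability $(\tau-m_1)/(\tau-m_0)$ in state $1$. The only other signal reveals state $1$. Under the stated prior, the first signal has $W=v(m_0)$, so the conditional means are $m_0$ and $m_1$. If $\lambda=\infty$, split the atom $W=0$ into atoms at $\pm\delta$, in proportions $(1\pm m_0)/2$, and let $\delta\to0$. ∎

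Since $H'(0)=2\tau/\lambda-1$, concavity shows that $\rho=1$ exactly when $\lambda\le2\tanh\lambda$.

For $|m|<1$ we will use the formula

$$P_m(j)=2^{-n}\binom njB(m)\,e^{(2j-n)\operatorname{artanh}m},\qquad B(m)=(1-m^2)^{n/2}.\tag{3}$$

In particular, if $m\ge0$, majority voting outputs $0$ with probability at most $B(m)/2$.

Let $k=\lfloor(n-1)/2\rfloor$, and define the mirror-invariant quantity

$$J(\theta)=\mu m_1(1-m_1^2)^k-(1-\mu)m_0(1-m_0^2)^k .$$

Substituting $q_w=(1+m_w)/2$ in HXK's definition shows that $g(n)$ is the supremum of those $\lambda$ for which $J\ge0$ on all extremal triples with $m_1\le0$. Call a triple *worst* if it attains $M_n(\lambda)$.

**Lemma A.2 (Pairwise Test).**

*(i) If $m_0\le0\le m_1$, or if $\lambda<\infty$ and $J(\theta)\ge0$, then $V_n(\lambda)\ge R(f^{maj},\theta)$. If such a triple is worst, majority voting is optimal.*

*(ii) If every worst triple has $J<0$, majority voting is not optimal.*

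*Proof.* The utilities of $f$ at $\theta$ and at its mirror image sum to $\sum_j(2f(j)-1)(\Delta_j-\Delta_{n-j})$, and majority voting has the same regret at both. For (i) it therefore suffices to show $\Delta_{n-j}\ge\Delta_j$ for $j<n/2$. This is immediate if $m_0\le0\le m_1$.

Otherwise we may assume $0\le m_0\le m_1$. By (3), $P_m(n-j)-P_m(j)$ is a positive constant times

$$m(1-m^2)^k\,\frac{\sinh((n-2j)\operatorname{artanh}m)}{\sinh((n-2k)\operatorname{artanh}m)} .$$

The ratio is positive and nondecreasing in $m\ge0$, so $J\ge0$ gives the claim.

The same formula shows that $\Delta_{n-k}-\Delta_k$ is a positive multiple of $J$. For (ii), modify majority voting by setting $f(k)=\delta$ and $f(n-k)=1-\delta$. This adds $2\delta(\Delta_{n-k}-\Delta_k)$ to the regret. The change is uniformly negative on a neighborhood of the compact set of worst triples. Outside that neighborhood, the regret of majority voting is bounded away from $M_n(\lambda)$. A small $\delta$ thus lowers the maximum. ∎

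### A.2 Sharp Threshold for Majority Voting

Put $h(z)=z\phi(z)$ and $A_t(z)=\int_0^t\phi(s-z)\,ds$. For $c>0$, define

$$\mathcal G_c=\{(\mu,x,y):\ 0\le\mu\le1,\ -c\le y\le x\le c,\ \mu(c+y)=(1-\mu)(c-x)\},$$

$$\mathcal R_t=\mu A_t(y)-(1-\mu)A_t(x),\qquad J_\infty=(1-\mu)h(x)-\mu h(y).$$

**Lemma A.3 (Gaussian Limit).** *Let $\lambda\sqrt n\to c\in(0,\infty)$, and rescale triples to $(\mu,-\sqrt n\,m_0,-\sqrt n\,m_1)$. Every limit point lies in $\mathcal G_c$, and every point of $\mathcal G_c$ is a limit. Along a convergent sequence,*

$$R(f^{maj},\theta)\to2\max_{t\in[-\infty,\infty]}\mathcal R_t,\qquad \sqrt n\,J\to\sqrt{2\pi}\,J_\infty .$$

*In particular, limit points of worst triples maximize $\max_t\mathcal R_t$ on $\mathcal G_c$.*

*Proof.* Uniformly in $m$, we have $m=(1+o(1))\lambda v(m)$ and $H(m)=(1+o(1))\lambda(1+v(m))$. The two inequalities (1) therefore become the equation defining $\mathcal G_c$.

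The set $\mathcal G_c$ is parametrized by $c-x=\mu N$ and $c+y=(1-\mu)N$, with $\mu\in[0,1]$ and $N\in[0,2c]$. So the points with $-c<y\le x<c$ are dense in it, and these are limits of extremal triples.

The likelihood ratio $P_{m_1}/P_{m_0}$ is monotone. Hence the omniscient aggregator guesses $1$ when $Z=(n-2X)/\sqrt n$ is below a cutoff $t$, while majority voting uses the cutoff $0$. The distribution functions of $Z$ in states $0$ and $1$ converge uniformly to those of $\mathcal N(x,1)$ and $\mathcal N(y,1)$. This gives the first limit. The second follows from $(1-z^2/n)^k\to e^{-z^2/2}$. ∎

By mirror symmetry, restrict to $\mu\le\frac12$, which implies $|y|\le x$. Let $r_1(c)$ and $r_2(c)$ be the maxima of $\mathcal R_t$ over these points, for $t\le0$ and $t\ge0$ respectively. Both are continuous in $c$, and in the setting of Lemma A.3 we have $M_n\to2\max\{r_1(c),r_2(c)\}$.

**Negative Cutoffs.** For $s\le0$ we have $\phi(s-y)\ge\phi(s-x)$. So for $t\le0$,

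$$\mathcal R_t\le(1-2\mu)\Phi(-x)=\frac{x-\mu(x-y)}{c}\,\Phi(-x),$$

with equality when $y=x$ and $t=-\infty$. Thus $r_1(c)=\max_{0\le z\le1}z\Phi(-cz)$. This is strictly decreasing and equals $\gamma/c$ for $c\ge1$. Every maximizer has $x>0$ and $\mu(x-y)=0$, and therefore has $J_\infty=(1-2\mu)h(x)>0$.

**Positive Cutoffs.** This case determines the threshold.

**Lemma A.4 (Uniqueness and Monotonicity).** *The function $r_2$ is nondecreasing. Where $r_2(c)>0$, its maximizer is unique, and $r_2,t,x,y$ are continuous and strictly increasing in $c$.*

*Proof.* **Step 1: A fixed cutoff.** Let $r(c,t)$ be the maximum of $\mathcal R_t$ for fixed $t>0$, and consider the open set $\mathcal O=\{(c,t):r(c,t)>0\}$.

If $\mathcal R_t>0$, then $\mu>0$ and $A_t(y)>A_t(x)$. Hence $t<\infty$, $y<x$ and $x+y>t$. It follows that $|y|<x<c$ and

$$\mu=(c-x)/N<\tfrac12,\qquad N=2c-x+y.$$

For such $x,y$, this $\mu$ strictly increases with $c$, so $r$ does too on $\mathcal O$. The same holds for $r_2$ where it is positive. The integrand $\mu\phi(s-y)-(1-\mu)\phi(s-x)$ can change sign only from positive to negative. So for each $c$, the set $\{t:r(c,t)>0\}$ is an interval.

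Fix $(c,t)\in\mathcal O$, and put $u=t-y$ and $w=x-t$. A maximizer is an interior maximizer of $(c-x)(A_t(y)-r)-(c+y)(A_t(x)+r)$, with value $0$. Define

$$p=\frac{A_t(y)-r}{c+y}=\frac{A_t(x)+r}{c-x}>0 .$$

The first-order conditions and the definition of $p$ give

$$\phi(y)-\phi(u)=\phi(w)-\phi(x)=p,\qquad A_t(x)+A_t(y)=pN.\tag{4}$$

Thus $t/2-y<x-t/2$ both solve $Q(z)=p$, where

$$Q(z)=\phi(z-t/2)-\phi(z+t/2)=2e^{-t^2/8}\phi(z)\sinh(tz/2).$$

The function $Q$ is positive only for $z>0$, where it is strictly log-concave. So these are its only two roots, and the signs of $Q'$ at them give

$$h(u)>h(-y),\qquad h(w)>h(x).\tag{5}$$

Regard $x$ and $y$ as smooth functions of $t$ and $p\in(0,\max Q)$. The $p$-derivative of $A_t(x)+A_t(y)-pN$ is $-N$, which is negative at every zero of that expression. So $p$ is unique, and $p,x,y,r$ are smooth on $\mathcal O$. Differentiating (4),

$$\begin{aligned}N\,dp&=(\phi(u)+\phi(w))\,dt-2p\,dc,\\ (h(u)-h(-y))\,dy&=h(u)\,dt-dp,\\ (h(w)-h(x))\,dx&=h(w)\,dt-dp.\end{aligned}\tag{6}$$

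In particular, $\partial_cx>0$ and $\partial_cy>0$ throughout $\mathcal O$. By the envelope theorem, $\partial_tr$ has the sign of

$$S(c,t)=\ln\frac{(c-x)\phi(u)}{(c+y)\phi(w)} .$$

**Step 2: An inequality at stationary cutoffs.** Suppose $S=0$, and put $\kappa=\phi(u)/(c+y)=\phi(w)/(c-x)$. We claim that

$$\max\{h(-y),h(x)\}<\kappa<\min\{h(u),h(w)\}.\tag{7}$$

We know that $u>t/2$, $u+w>0$ and $\phi(u)>\phi(w)$, so $0<u<w$. Let $\Psi(s)=\phi(s-y)+\phi(s-x)$. By (4),

$$\Psi(0)=\Psi(t)=\kappa N,\qquad\int_0^t\frac{\Psi(s)}{\Psi(0)}\,ds=\frac p\kappa,\qquad p=\int_0^th(s-y)\,ds=\int_0^th(x-s)\,ds .$$

For the upper bound, put $d=(x-y)/2$ and $z=(x+y)/2-s$. For $s\in[0,t]$ we have $z\ge(w-u)/2>0$. The function $\Psi$ is proportional to $e^{-z^2/2}\cosh(dz)$, whose logarithmic derivative in $z$ is $d\tanh(dz)-z$. This derivative is strictly concave for $z>0$. It vanishes at $0$ and, by Rolle's theorem, at a point of our range. Hence $d>1$, and $\Psi\ge\Psi(0)$ on $[0,t]$. Consequently $w>d>1$ and $\kappa\le p/t$.

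Since $h$ decreases on $[1,\infty)$, we get $\kappa\le p/t<h(w)$. If $u\le1$, then $h(s-y)<h(u)$ for $s<t$, so $\kappa<h(u)$. If $u>1$, the same conclusion follows from

$$\kappa(2t+w-u)=\phi(u)-\phi(w)\le(w-u)h(u).$$

For the lower bound, note that $(\ln\Psi)''\ge-1$, while $(\ln h)''<-1$ on $(0,\infty)$. So $s\mapsto\ln[h(x-s)/\Psi(s)]$ is concave on $[0,t]$. By (5), it is larger at $t$ than at $0$. Therefore $h(x-s)>h(x)\Psi(s)/\Psi(0)$ on $(0,t]$, and integration gives $\kappa>h(x)$. If $y<0$, the same argument with $h(s-y)$ gives $\kappa>h(-y)$. If $y\ge0$, that inequality is trivial. This proves (7).

**Step 3: Monotonicity.** At $S=0$, (6) gives $\partial_tp=\kappa$. By (7), both $\partial_tx$ and $\partial_ty$ then lie in $(0,1)$. Also,

$$dS=\Big(\frac1{c-x}-\frac1{c+y}\Big)dc-(u+w)\,dt+\Big(w-\frac1{c-x}\Big)dx+\Big(u-\frac1{c+y}\Big)dy .$$

The first coefficient is positive. By (7), the last two lie in $(0,w)$ and $(0,u)$. Hence $\partial_tS<0<\partial_cS$ at every zero of $S$.

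So $S(c,\cdot)$ has at most one zero on its interval of definition. The maximizing cutoff exists and is such a zero. By the implicit function theorem, it is smooth and strictly increasing in $c$. The same then holds for $x$ and $y$. ∎

Define $L=t(x-y)/\ln(x/y)$ if $y>0$, and $L=0$ otherwise. Write $L(c)$ for its value at the maximizer of Lemma A.4. There $S=0$, so $J_\infty$ has the sign of $xe^{-tx}-ye^{-ty}$, which is the sign of $1-L(c)$. The logarithmic mean increases in both arguments. Hence $L(c)$ is continuous, nondecreasing, and strictly increasing where positive.

**Lemma A.5 (The Constants).** *The equation $L(c)=1$ has a unique solution $c^*$, and $r_1(c)=r_2(c)$ has a unique solution $c^\circ$. They satisfy $1<c^\circ<c^*$, $3.8<c^*<4$ and $r_1(c^\circ)<0.051$. Every maximizer of $\max_t\mathcal R_t$ on $\mathcal G_c$ has $J_\infty>0$ if $c<c^*$, and $J_\infty<0$ if $c>c^*$.*

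*Proof.* Given $t$ and $y$, the equations (4) determine in turn $p$, then $x$ as the larger root, and then $c$. Table 1 lists four such solutions. Each is feasible and has positive value, so by Step 1 it is the maximizer defining $r(c,t)$.

| $t$ | $y$ | $p$ | $x$ | $c$ | $r$ | $S$ | $L$ |
|---|---|---|---|---|---|---|---|
| 0.95 | 0.245 | 0.07599 | 2.699 | 3.813 | 0.0480 | −0.012 | 0.972 |
| 0.95 | 0.250 | 0.07441 | 2.712 | 3.868 | 0.0503 | +0.037 | 0.981 |
| 1 | 0.270 | 0.07904 | 2.735 | 3.839 | 0.0490 | −0.075 | 1.065 |
| 1 | 0.280 | 0.07576 | 2.761 | 3.951 | 0.0539 | +0.024 | 1.084 |

*Table 1: Solutions of (4). The first two columns are exact. The others are accurate to one unit in the last digit.*

For fixed $t$, both $r$ and $L$ increase with $c$. By the first two rows, $S(\bar c,0.95)=0$ for some $\bar c\in(3.81,3.87)$. At this point,

$$0.24<y<0.25,\qquad L(\bar c)<1,\qquad r_1(\bar c)<0.045<r_2(\bar c)<0.051.\tag{8}$$

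Likewise, the last two rows give some $c<3.96$ with $L(c)>1$. So $c^*$ exists, is unique, and lies in $(\bar c,4)$.

As $c\to0$, we have $r_1\to\frac12$ and $r_2\to0$. Since $r_1-r_2$ is strictly decreasing, (8) gives a unique $c^\circ<\bar c$. Moreover $r_1(c^\circ)<0.051<r_1(1)$, so $c^\circ>1$.

For $c<c^*$, maximizers of either kind have $J_\infty>0$. For $c>c^*$, only the positive cutoff gives a maximizer, and it has $J_\infty<0$. ∎

**Proof of Theorem 3.1, Part 1(a).** It suffices to consider sequences with $\lambda\sqrt n\to c\in[0,\infty]$ and $c\ne c^*$. For $0<c<\infty$, combine Lemmas A.2, A.3 and A.5. The case $c=\infty$ follows from Part 2, which is proved independently in Appendix A.3.

If $c=0$, then eventually $\rho=1$ and $\tau^2\le1/(2k+1)$, so $m(1-m^2)^k$ increases on $[-\tau,\tau]$. When $m_1\le0$, (1) gives $\mu\le\frac12$, and hence $J\ge0$. The case $m_0\ge0$ is symmetric, and in the remaining case $J\ge0$ trivially. So majority voting is optimal.

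To bound $g(n)$, let $\lambda\sqrt n\to c\in[3.2,\infty]$. Take the extremal triple with $m_0=-2.8/\sqrt n$ and $m_1=-0.9/\sqrt n$. Its prior odds tend to $(c-2.8)/(c+0.9)\ge0.4/4.1$, read as $1$ if $c=\infty$. Since

$$0.4\cdot0.9\,e^{-0.405}>0.24>4.1\cdot2.8\,e^{-3.92},$$

this triple eventually has $J<0$. Thus $g(n)\le3.2/\sqrt n$ for large $n$. ∎

**Proof of Theorem 3.1, Part 1(b).** By Part 1(a), it suffices to fix $n\ge3$ and treat all sufficiently large $\lambda$. Let $\mathcal K$ be the set of triples satisfying the necessary conditions of Lemma A.1 for $\lambda=\infty$. We first maximize the regret of majority voting over $\mathcal K$.

The sequence $\Delta_j$ can change sign only from negative to positive. After mirroring, we may assume $\Delta_j\ge0$ for $j\ge n/2$. Put $a=-m_1$. By (1), $\Delta_0\le0$ and $\mu\le2/(3+a)$. Hence

$$R(f^{maj},\theta)\le\frac{4\Pi(a)}{3+a},\qquad\Pi(a)=\sum_{j\ge1}(1-f^{maj}(j))P_{-a}(j).$$

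We have $\Pi(\pm1)=0$. For $|a|<1$, equality holds exactly at the extremal triple with $m_0=-1$.

For $-1<a\le0$, the logarithmic derivative of $P_{-a}(j)$ in $a$ is at least $(n-2j)/(1+a)$. This is at least $1$ for $j<n/2$. If $n$ is even, the tie term of $\Pi$ is nondecreasing and is at most $(1-a)/(1+a)$ times the preceding term. So the sum of these two terms also has logarithmic derivative at least $1$. Thus $\Pi'/\Pi\ge1>1/(3+a)$. Every maximizer therefore has $m_0=-1$ and $0<a<1$, which gives $J<0$.

By (2), all limit points of triples in $\hat\Theta_\lambda$ as $\lambda\to\infty$ lie in $\mathcal K$. Every extremal triple for $\lambda=\infty$ is a limit of extremal triples. So limit points of worst triples are maximizers on $\mathcal K$. For all large $\lambda$, including $\infty$, Lemma A.2(ii) now applies. ∎

### A.3 Optimal Robust Aggregator

For an aggregator $f$, put $F(m)=\sum_j(2f(j)-1)P_m(j)$. Let $e(\theta)=\sum_j\min\{\mu P_{m_1}(j),(1-\mu)P_{m_0}(j)\}$ be the omniscient error probability. Then

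$$1-R(f,\theta)=\mu F(m_1)-(1-\mu)F(m_0)+2e(\theta).\tag{9}$$

We need some standard binomial estimates, based on Le Cam's inequality and a change of measure.

**Lemma A.6.** *Let $\delta=\arcsin m_1-\arcsin m_0\ge0$ and $\Omega=\sum_j\min\{P_{m_0}(j),P_{m_1}(j)\}$.*

*(i) We have $2e(\theta)\le e^{-n\delta^2/8}$ and $\Omega\ge\frac12\cos^{2n}(\delta/2)$.*

*(ii) For $m_0,m_1$ in a fixed compact subset of $(-1,1)$, $\ln\Omega\ge-n\delta^2/8-O(\sqrt n\,\delta+n\delta^3)$.*

*(iii) If $X\sim P_m$, then $\mathbb E|\arcsin(2X/n-1)-\arcsin m|=O(n^{-1/2})$, uniformly in $m$.*

*Proof.* We have $\sum_j\sqrt{P_{m_0}(j)P_{m_1}(j)}=\cos^n(\delta/2)$. Part (i) follows from $\min\{a,b\}\le\sqrt{ab}$ and from Cauchy–Schwarz.

For (ii), write $\operatorname{artanh}m_1$ and $\operatorname{artanh}m_0$ as $\bar\alpha\pm\xi$, so that $\xi=O(\delta)$. Put

$$\Lambda=\ln\frac{P_{m_1}(X)}{P_{m_0}(X)}=2\xi(2X-n)-n\ln\frac{\cosh(\bar\alpha+\xi)}{\cosh(\bar\alpha-\xi)} .$$

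Then $\Omega=\cos^n(\delta/2)\,\mathbb E\,e^{-|\Lambda|/2}$ with $X\sim P_{\tanh\bar\alpha}$. Under this law, $\Lambda$ has mean $O(n\delta^3)$ and variance $O(n\delta^2)$. Jensen's inequality gives (ii).

For (iii), let $z=(1+m)/2\in(0,1)$, let $\hat z=X/n$, and let $\hat\delta$ be the difference of arcsines. Then

$$2-2\cos(\hat\delta/2)=(\sqrt{\hat z}-\sqrt z)^2+(\sqrt{1-\hat z}-\sqrt{1-z})^2\le\frac{(\hat z-z)^2}{z(1-z)} .$$

The right side has mean $1/n$. The cases $m=\pm1$ are trivial. ∎

**A Common Scaling.** We treat both regimes of Part 2 at once, with the following notation.

| Regime | $\varepsilon$ | $\sigma$ | $\bar s$ | $\nu(s)$ | $q(s)$ |
|---|---|---|---|---|---|
| A: $\lambda\sqrt{\ln n/n}\to0$ | $\big(2\ln(n\lambda^2)/(n\lambda^2)\big)^{1/4}$ | $\lambda\varepsilon$ | $\infty$ | $s$ | $1$ |
| B: $2\lambda\sqrt{\ln n/n}\to\ell$ | $2\sqrt{\ln n/n}$ | $1$ | $\pi/2$ | $\operatorname{artanh}(\sin s)/\ell$ | $1+\sin s$ |

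Put $m(s)=\sin(\sigma s)$. In regime A, $\sigma/\tau\le\varepsilon+\sigma\to0$. In regime B, $\tau\to1$ and $\rho\to\frac12$. Direct substitution gives the following in both regimes.

- **(F1)** We have $\varepsilon\to0$, and $\exp(-n\sigma^2\varepsilon^2/8)$ is both $o(\varepsilon)$ and $\varepsilon^{1+o(1)}$.
- **(F2)** Locally uniformly on $[0,\bar s)$, we have $v(m(s))/\varepsilon\to\nu(s)$ and $1+m(s)/\tau\to q(s)$. Also $\rho\,q(s)\le1+o(1)$.

Let $Y$ solve $Y'+2\nu Y=2/q$ with $Y(0)=0$, and put $Y^*=\sup_{[0,\bar s)}Y$. In regime A, $Y=2\operatorname{Daw}$ and $Y^*=1/s_0$. For $\ell=\infty$, $Y=2-2\cos s/(1+\sin s)$ and $Y^*=2$. The formula in Part 2 is therefore equivalent to

$$1-V_n(\lambda)\sim\rho\varepsilon/Y^*.$$

**Lemma A.7 (A Bound for Every Aggregator).** *We have $1-V_n(\lambda)\le(1+o(1))\rho\varepsilon/Y^*$.*

*Proof.* Average an optimal $f$ with $j\mapsto1-f(n-j)$. The result is still optimal and has an odd $F$. Put $D=1-V_n(\lambda)-\exp(-n\sigma^2\varepsilon^2/8)$. By (F1), it suffices to bound $D$, and we may assume $D>0$.

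Take $0\le a<b\le\tau$ with $\arcsin b-\arcsin a\ge\sigma\varepsilon$. The extremal triple with $(m_0,m_1)=(-b,-a)$ has prior odds $\beta_{a,b}=H(-b)/(\tau+a)$. By (9) and Lemma A.6(i),

$$F(b)\ge\beta_{a,b}F(a)+(1+\beta_{a,b})D .$$

Fix $s\in(0,\bar s)$. Put $I=\lfloor s/\varepsilon\rfloor$, $b_i=m(i\varepsilon)$ and $z_i=F(b_i)/(1+b_i/\tau)$. Apply the inequality to consecutive points. By (F2), uniformly for $1\le i\le I$,

$$z_i\ge\big(1-2\varepsilon\nu(i\varepsilon)-o(\varepsilon)\big)z_{i-1}+\big(2/q(i\varepsilon)-o(1)\big)D,\qquad z_0=0 .$$

Iterating and passing to Riemann sums,

$$z_I\ge\frac D\varepsilon\Big(\int_0^s\frac2{q(t)}e^{-2\int_t^s\nu}\,dt-o(1)\Big)=\frac D\varepsilon\,(Y(s)-o(1)).$$

We next show that $z_I\le\rho+o(1)$. Choose $b^*\in[0,\tau]$ with $H(-b^*)/\tau=1/\rho$. If $b^*\ge b_{I+1}$, then $1\ge F(b^*)\ge z_I/\rho$. Otherwise,

$$1/\rho\le1+b_{I+1}/\tau=1+b_I/\tau+o(1),$$

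and $F(b_I)\le1$ gives the claim. Thus $D\le(1+o(1))\rho\varepsilon/Y(s)$ for every $s$. ∎

**The Aggregator.** In regime A, and in regime B with $\ell<\infty$, we have $\nu(s)\to\infty$ as $s\to\bar s$. So $Y'$ has a zero $s_1$. At any such zero, $Y''=-2\nu'Y-2q'/q^2<0$, so $s_1$ is the unique maximizer of $Y$. For $\ell=\infty$, put $s_1=\pi/2$.

The function $\chi_0(s)=Y(\min\{s,s_1\})/Y^*$ is nondecreasing and $C^1$ on $[0,\bar s)$. Since $q\nu$ is nondecreasing, it satisfies

$$q\,(\chi_0'+2\nu\chi_0)\ge2/Y^*,\qquad\chi_0'(0)=2/Y^* .$$

For $\ell=\infty$, fix a small $\eta>0$ and put $\chi(s)=(1-\eta)\chi_0(s)+(s-\pi/2+\eta)_+$. In all other cases, put $\eta=0$ and $\chi=\chi_0$. Extend $\chi_0$ and $\chi$ as odd functions, and define

$$\begin{gathered}f(j)=\frac{1+G(2j/n-1)}2,\qquad G(m)=\chi\Big(\frac{\arcsin m}\sigma\Big)\Gamma(m),\\ \Gamma(m)=\min\big\{1,\ (1-\sqrt\varepsilon)\,\rho\,(1+|m|/\tau)\big\}.\end{gathered}\tag{10}$$

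In regime A, $\chi$ equals $2s_0\operatorname{Daw}$ on $[-s_0,s_0]$ and $\pm1$ outside it.

**Lemma A.8 (Performance).** *The aggregator (10) satisfies $1-\max_\theta R(f,\theta)\ge(1-\eta-o(1))\rho\varepsilon/Y^*$.*

*Proof.* The function $G$ is odd, nondecreasing, and $O(1/\sigma)$-Lipschitz in $\arcsin m$. By Lemma A.6(iii) and (F1),

$$\sup|F-G|=O(1/(\sigma\sqrt n))=o(\varepsilon).$$

By mirror symmetry, take $(m_0,m_1)=(-b,-a)$ with $|a|\le b$. Put $\alpha=\arcsin(a)/\sigma$ and $\beta=\arcsin(b)/\sigma$. By (9), we must bound $E+2e(\theta)$ from below, where

$$E=(1-\mu)G(b)-\mu G(a).$$

Suppose first that $a\ge0$. Put $\zeta=\min\{\sqrt\varepsilon,\ 2v(b)/(1+v(b))\}$. By (1),

$$\mu\Gamma(a)\le(1-\mu)(1-\sqrt\varepsilon)\rho H(-b)/\tau\le(1-\mu)(1-\zeta)\Gamma(b).$$

The last step uses $\rho H(-b)\le\tau$ when $\Gamma(b)=1$, and the formula for $H$ otherwise. Since also $\Gamma(a)\le\Gamma(b)$, we get $(1-\mu)\Gamma(b)\ge\Gamma(a)/2$. Therefore

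$$E\ge\tfrac12\Gamma(a)\,[\chi(\beta)-\chi(\alpha)+\zeta\chi(\alpha)]\ge0.\tag{11}$$

If $a<0$, then $E\ge G(|a|)\ge0$.

It suffices to consider sequences of triples with $E+2e(\theta)=O(\varepsilon)$. Both terms are then $O(\varepsilon)$. Pass to a subsequence on which $a$ has constant sign and $\alpha,\beta$ converge in the extended reals, to $\alpha_\infty$ and $\beta_\infty$. Note that $\Gamma\ge\frac13$ eventually.

If $a<0$, then $G(|a|)\to0$, so $\alpha_\infty=0$. Now (1) gives $1-\mu\ge\frac13-o(1)$, so $G(b)\to0$ and $\beta_\infty=0$ as well.

*Case 1: $\beta_\infty<\bar s$.* By (1), the prior odds lie between $(\tau-b)/H(a)$ and $H(-b)/(\tau+a)$. By (F2), they stay bounded away from $0$ and $\infty$, and they tend to $1$ if $\beta_\infty=0$. Hence $\Omega=O(\varepsilon)$.

If $\beta-\alpha\le\xi\varepsilon$ along a subsequence, for some fixed $\xi\in(0,1)$, then Lemma A.6(ii) and (F1) give $\Omega\ge\varepsilon^{\xi^2+o(1)}$. This is impossible, so

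$$\beta-\alpha\ge(1-o(1))\varepsilon.$$

For $a\ge0$, (11) and (F2) now yield

$$\frac E{\rho\varepsilon}\ge\frac{1-\eta}2\,\big[q\,(\chi_0'+2\nu\chi_0)\big](\alpha_\infty)-o(1)\ge\frac{1-\eta}{Y^*}-o(1).$$

For $a<0$, we have $E\ge(\rho/2-o(1))(\chi(\beta)-\chi(\alpha))$. The same bound follows from $\chi_0'(0)=2/Y^*$.

*Case 2: $\beta_\infty=\bar s$.* Here $a\ge0$. In regime A, $v(b)\ge b/\lambda\ge2\beta\varepsilon/\pi$. In regime B with $\ell<\infty$, $v(b)/\varepsilon=\operatorname{artanh}(b)/(\lambda\varepsilon)$ and $b\to1$. In either case $\zeta/\varepsilon\to\infty$, and eventually $\chi(\beta)=1$. The bracket in (11) is then at least $\zeta$, which contradicts $E=O(\varepsilon)$.

It remains to treat $\ell=\infty$. Then $\chi$ is strictly increasing, so (11) forces $\alpha_\infty=\pi/2$. Thus $G(a)$ and $G(b)$ tend to $1$, and $E\to0$ forces $\mu\to\frac12$. Again $\Omega=O(\varepsilon)$, and Lemma A.6(i) gives $\beta-\alpha\ge(2^{-1/2}-o(1))\varepsilon$. Since $\chi'\ge1$ near $\pi/2$, (11) gives

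$$E\ge(2^{-3/2}-o(1))\varepsilon.$$

This exceeds $\rho\varepsilon/Y^*\sim\varepsilon/4$. ∎

**Proof of Theorem 3.1, Part 2.** Lemmas A.7 and A.8 give the asymptotics of $V_n$, because $\eta$ is arbitrary.

Now let $F$ correspond to majority voting. Take the extremal triple with $(m_0,m_1)=(-b,-a)$, where $a=m(\varepsilon)$ and $b=m(2\varepsilon)$. Its prior odds are at least $(1-v(b))/(1+v(b))$, so $1-2\mu\le v(b)=o(\varepsilon)$. By (3), Lemma A.6(i) and (F1), we have $F(a)\ge1-B(a)=1-o(\varepsilon)$ and $e(\theta)=o(\varepsilon)$. So (9) gives $1-M_n\le o(\varepsilon)$.

Finally, fix $\lambda$ and consider any triple with $|a|\le b$. The function $F$ is odd and increasing. If $a\le0$, then $U(f^{maj},\theta)\ge0$. If $a>0$, then $U(f^{maj},\theta)\ge(1-2\mu)F(a)$, and (1) gives $\mu\le1/(1+\rho)$. Hence $M_n\le2/(1+\rho)$.

Conversely, at a fixed extremal triple with $0<a<b$, the regret tends to $2\mu$ by the law of large numbers. The supremum of $\mu$ over these triples is $1/(1+\rho)$. ∎

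### A.4 Bounded Rationality Advantage

**Proof of Theorem 3.1, Part 3(a).** For $\lambda=\infty$, the triple $(\frac23,-1,0)$ is extremal. There majority voting errs with probability $\frac13$, and the omniscient aggregator errs with probability at most $\frac23\,2^{-n}$. Lemma A.2(i) gives $V_n(\infty)\ge\frac23(1-2^{1-n})$.

Now let $\lambda=2/\sqrt n$. Write $B_w=B(m_w)$, $v_w=v(m_w)$ and $d=\mu B_1-(1-\mu)B_0$. By mirror symmetry, assume $d\ge0$. By (3), $\Delta_j\ge0$ for $j\ge n/2$, and $\Delta_j\le P_{m_1}(j)\,d/B_1$ for $j\le n/2$. Hence

$$R(f^{maj},\theta)\le\frac{2d}{B_1}\,\Pr[\text{majority outputs }0\mid\omega=1].\tag{12}$$

We use two estimates. First, $z^{-2}\ln\cosh z$ is decreasing for $z>0$. So for $0\le v\le1$,

$$\frac1{B(T(v))}\ge\cosh^2(\sqrt2\,v)\ge1+2v^2+\tfrac43v^4\ge\tfrac{11}{12}+\tfrac83v^2>3v.\tag{13}$$

Second, for $r\in\{0,\frac13\}$, let $D_r(v)$ be the $v$-derivative of $\ln[H/(B+r)]$, where $H$ and $B$ are evaluated at $T(v)$. We have

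$$\frac{T'(v)}{\tau-T(v)}=\lambda\coth(\lambda(1-v))+\lambda\tanh(\lambda v),$$

and $\coth z\le1/z+z/3$ for $z>0$. Therefore

$$D_r(v)\ge\frac1{1+v}-\frac{4(1-v)}{3n}+\Big(\frac{nB}{B+r}-1\Big)\lambda\tanh(\lambda v).$$

This is nonnegative when $v\ge0$ and $B\ge r$. For $v=-z\le0$, it gives

$$D_r(-z)\ge\frac1{1-z}-\frac{4z}{1+r}-\frac23(1-2z)_+ .$$

For $r=\frac13$, the right side is nonnegative: use $1/(1-z)\ge1+z$ if $z\le\frac12$, and $1/(1-z)\ge4z$ otherwise. For $r=0$, it is at least $(1-2z)^2-\frac23(1-2z)_+\ge-\frac19$.

*Case $m_1<0$.* Integrating $D_0$ gives $H(m_0)/B_0\le e^{1/9}H(m_1)/B_1$. Together with (1) and $H(m_1)\le\tau-m_1$, this gives $\mu B_1\le e^{1/9}(1-\mu)B_0$. By (12), the regret is at most $2(1-e^{-1/9})<\frac13$.

*Case $m_1\ge0$.* By (3) and (12), the regret is at most $d$. We are done if $B_1<\frac13$, so assume $B_1\ge\frac13$. Then $v_1<1$ by (13), and $H/(B+\frac13)$ is nondecreasing up to $m_1$. By (1),

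$$(1-\mu)\big(B_0+\tfrac13\big)\ge\mu\,\frac{1-v_1}{1+v_1}\big(B_1+\tfrac13\big)>\mu\big(B_1-\tfrac13\big).$$

The strict inequality uses $\mu>0$ and $v_1B_1<\frac13$, which is (13). Rearranging gives $d<\frac13$. Since $\hat\Theta_\lambda$ is compact, $M_n(2/\sqrt n)<\frac13$. ∎

**Proof of Theorem 3.1, Part 3(b).** Consider a sequence with $\lambda\sqrt n\to c\in[0,\infty]$. If $0<c<c^*$, Part 1(a) and Lemma A.3 give

$$V_n(\lambda)\to2\max\{r_1(c),r_2(c)\}.$$

This limit has its unique minimum at $c^\circ$, where it equals $2\gamma/c^\circ<0.102$. It remains to show that $\liminf V_n(\lambda)$ is strictly larger for every other $c$.

If $c=\infty$, Part 2 applied along subsequences gives $V_n\to1$. If $c=0$, Lemma A.2(i) applied to $(0,-\tau,-\tau)$ gives $\liminf V_n\ge1$.

Finally, let $c^*\le c<\infty$. Start from the maximizer $(\mu,x,y)$ at $\bar c$, described in (8), with cutoff $t=0.95$. Its prior odds are $\xi=(\bar c-x)/(\bar c+y)$. By the intermediate value theorem, there is $y'\in(0,y)$ such that

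$$\xi'h(y')=\xi h(y),\qquad\text{where }\xi'=\frac{c-x}{c+y'}\in(\xi,1).$$

Put $\mu'=\xi'/(1+\xi')$. The point $(\mu',x,y')$ lies in $\mathcal G_c$. It has $J_\infty>0$, because $h(x)-\xi'h(y')=h(x)-\xi h(y)>0$.

On $(0,\frac14]$ we have $A_t'/A_t\le t\le\frac12h'/h$. Hence $A_t(y')\ge\sqrt{\xi/\xi'}\,A_t(y)$. The function $\sqrt z/(1+z)$ increases on $(0,1)$, so $\mu'\ge\sqrt{\xi'/\xi}\,\mu$. Therefore

$$\mu'A_t(y')-(1-\mu')A_t(x)\ge\mu A_t(y)-(1-\mu)A_t(x)=r_2(\bar c).$$

By Lemmas A.3 and A.2(i),

$$\liminf V_n(\lambda)\ge2r_2(\bar c)>2r_2(c^\circ)=2\gamma/c^\circ.\qquad∎$$
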